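# Optimal Simulation Budgets for Convex Discrete Optimization via Simulation in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

We determine, up to a factor depending only on $d$, how many simulation observations are needed to minimize a convex performance measure over the integer points of a convex subset of $[-N,N]^d$. Only feasible integer points can be simulated, and observations are independent and sub-Gaussian with a known parameter $\sigma$. Let $R\le\infty$ be a known bound on the range of the objective. For $N\ge4$, $R\ge128\epsilon$ and $\delta\le1/16$, the worst-case budget for returning an $\epsilon$-optimal solution with probability $1-\delta$ is of order
$$\log\min\{N,R/\epsilon\}+\frac{\sigma^2}{\epsilon^2}\log\frac1\delta .$$
The cost of noise is therefore independent of the size of the feasible region. The dimension factor lies between $c\,2^d$ and $(C\log^3 2d)^d$. Our algorithm needs no Lipschitz constant and tolerates a departure from convexity of $\epsilon/50$. For convex objectives that attain their minimum, we extend it to unbounded regions. We bound simulation effort, not computation.

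*Subject classifications:* simulation, design of experiments: optimization via simulation; programming, integer: convex; programming, stochastic.

## 1. Introduction

Stock levels, buffer sizes and staffing levels are integers, and their effect on a system can often be measured only by simulation. Choosing them is the problem of discrete optimization via simulation (DOvS). It is hard for two reasons: there are very many feasible solutions, and each must be replicated many times before it can be told from its competitors. Exhaustive ranking and selection pays the product of these two costs.

Hong and Nelson (2006) attacked the first cost with COMPASS, which samples from a most promising area that shrinks around the sample best solution. They proved almost sure convergence to a local minimizer, on bounded and on unbounded regions. On a convex test problem with about $10^{23}$ solutions, COMPASS needed fewer than a thousand exact evaluations. Their theory gives no finite budget, however, and they identified the allocation of replications as a subject for further work. Nor does convexity make a local guarantee global. For $g(x)=3|x_1-x_2|+|x_1+x_2|$, every integer point of the diagonal is a local minimizer in their sense.

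We ask how much simulation a *global* guarantee requires when the objective is convex. In every fixed dimension, the two costs add instead of multiplying. The size of the region contributes a logarithmic term that does not involve the noise. The noise contributes what it would in a ranking-and-selection problem whose number of alternatives depends only on $d$. For outputs in $[0,1]$, the size of the region disappears from the budget altogether.

Our algorithm, *cuts and lattice partitions with economical replication* (CALIPER), also maintains most promising areas. If an area is thick relative to the lattice, CALIPER simulates a design inside it and removes a fixed fraction of its volume. If the area is thin, CALIPER partitions it into areas of lower dimension. Each design is replicated only until a certain gap becomes visible. The main step of the analysis shows that these gaps grow geometrically when read *backward* from the last cut, although they need not be monotone. The replications and the error probabilities are then both summable, however many cuts are made.

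Section 2 reviews earlier work. Sections 3 and 4 treat bounded and unbounded regions. Section 5 supplies the geometry of the most promising area, §6 proves the lower bound, and §7 concludes.

## 2. Background

Earlier results can be grouped by what they assume about the objective, where they may evaluate it, and whether evaluations are noisy.

Locally convergent random search assumes almost nothing about the objective. COMPASS, its coordinate-sampling version (Hong et al. 2010) and the adaptive hyperbox algorithm (Xu et al. 2013) belong to this group. Their convergence guarantees are asymptotic and local.

The closest work on noisy integer problems is that of Zhang et al. (2020a, b). They give simulation budgets for good selection in one dimension and for $L^\natural$-convex objectives in higher dimensions, including bounds whose leading term as $\delta\to0$ is free of the size of the region. For an $L^\natural$-convex function, finite differences yield subgradients of a convex extension. This is much stronger than convexity: even $(x_1+x_2)^2$ is not $L^\natural$-convex. Cheng et al. (2026) study integer stochastic programs under a different cost measure, the number of sampled scenarios, each of which reveals a whole sample function.

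For continuous variables, methods that cut using only function values go back to Nemirovski and Yudin (1983). Agarwal et al. (2013) added noise, and Belloni et al. (2015) treated approximately convex objectives. These methods evaluate at fractional points. Moreover, rounding their answer can lose an arbitrarily large amount when there is no Lipschitz bound.

With exact evaluations, Larson et al. (2021) minimize general convex functions using integer points only. Chirkov et al. (2019) and Veselov et al. (2020) obtain bounds logarithmic in $N$, in fixed dimension, from exact comparisons. Replication cannot supply exact comparisons on a fixed budget, because two values may be arbitrarily close.

We borrow several ideas. Elimination by extrapolation appears in Nemirovski and Yudin (1983) and Larson et al. (2021). Refining precision until a cut is justified appears in Agarwal et al. (2013). Alternating cuts with lattice partitions follows Lenstra (1983) and Dadush (2012), and our partition rests on the theorem of Reis and Rothvoss (2023). Dadush et al. (2023) fix a residue class to make convex combinations integral. What we add is the simulation design of §3 and the analysis that separates region size from noise. We know of no earlier bound of this form for general convex DOvS.

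## 3. CALIPER for Fully Constrained DOvS

The problem is
$$\min_{x\in\Theta}g(x),\qquad \Theta=\Phi\cap\mathbb Z^d\neq\varnothing, \tag{1}$$
where $\Phi\subset[-N,N]^d$ is a known closed convex set and $N\ge1$. We are given a tolerance $\epsilon>0$, a risk $0<\delta\le1/2$, and a number $R\in[0,\infty]$ with $\max_\Theta g-\min_\Theta g\le R$. Taking $R=\infty$ is always allowed. A solution $x$ is *$\epsilon$-optimal* if $g(x)\le\min_\Theta g+\epsilon$. Put
$$L=2+\log_2\min\{N,\,1+R/\epsilon\}.$$

**Assumption 1.** *Observations can be taken only at points of $\Theta$, and they are independent. For a known $\sigma\ge0$, each observation $G(x)$ satisfies $\mathrm E\,e^{t(G(x)-g(x))}\le e^{\sigma^2t^2/2}$ for all real $t$.*

**Assumption 2.** *There is a convex function $h:\operatorname{conv}\Theta\to\mathbb R$ with $|g-h|\le\epsilon/50$ on $\Theta$.*

The function $h$ is not known to the algorithm. We call $g$ *convex* if $h$ can be chosen equal to $g$ on $\Theta$.

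Divide $\mathbb Z^d$ into its $4^d$ residue classes modulo 4. A *candidate set* is a nonempty $W\subset\Theta$ that lies in one class and contains every point of that class in $K=\operatorname{conv}W$. We call $K$ its *most promising area*, and $k=\dim K$ its dimension.

The points of the class that lie in the affine hull of $K$ form a translate $\Gamma$ of a lattice $\Lambda$ of rank $k$. For $k\ge1$, let
$$v(K)=\operatorname{vol}_k(K)/\det\Lambda .$$
The *covering radius* $\mu(K)$ is the least $t$ such that every translate of $tK$ in that affine hull meets $\Gamma$. Set $\gamma=1/100$, and call $K$ *thick* if $\mu(K)\le\gamma$.

Two lemmas, proved in §5, describe the operations on candidate sets.

**Lemma 1.** *There is an absolute constant $C_1$ such that $A=C_1\log^3(2d)\ge1$ has the following property. If $k\ge1$ and $K$ is not thick, then for some $1\le j\le k$ the set $W$ can be partitioned into at most $A^j$ candidate sets of dimension at most $k-j$.*

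If $K$ is thick, we construct a design as follows. Let $b$ be the centroid of $K$, and put $K_0=K-b$ and $B=K_0\cap(-K_0)$. By thickness, we can choose
$$u\in W\cap(b+\gamma K_0).$$
Choose a maximal subset $\{x_i\}$ of $W$ whose pairwise differences lie outside $\gamma B$. Assign each $x\in W$ to an $x_i$ with $x-x_i\in\gamma B$. The points assigned to $x_i$ form *cell* $i$. The *outer* and *inner probes* are
$$y_i=\frac{u+x_i}{2},\qquad w_i=\frac{3u+x_i}{4}. \tag{2}$$
They lie in $K$, and they are integral because $x_i\equiv u\pmod 4$. Hence they can be simulated.

**Lemma 2.** *The design has at most $2\cdot402^k$ probes. Let $m=\max_i h(w_i)$.*

(a) *$K$ contains a translate $P$ of $\frac{1-\gamma}{4}K$ on which $h\le m$.*

(b) *Every $x$ in cell $i$ satisfies $h(x)\ge2h(y_i)-m$.*

(c) *The union of the cells with $h(y_i)<m$ has a convex hull of $k$-dimensional volume at most $(1-16^{-k})\operatorname{vol}_k(K)$.*

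The *gap* of the design is
$$\Delta=m-\ell,\qquad\text{where }\ell=\min_i h(y_i).$$
By (b), every candidate has value at least $\ell-\Delta$. A small gap therefore lets us stop, while a large gap lets us cut using rough estimates.

The simulation-allocation rule uses the constants
$$M=2\cdot402^d,\quad H=5d\,16^d+1,\quad Q=(d+1)(4A)^d,\quad \delta_0=\frac{\delta}{12dMH+2Q}.$$
For $j=0,1,2,\ldots$, define
$$\eta_j=\frac{2^j\epsilon}{25},\qquad \nu_j=\frac{8\sigma^2}{\eta_j^2}\log\frac{2^j}{\delta_0},\qquad n_j=\max\{1,\lceil\nu_j\rceil\}.$$
Since $\delta_0\le1/2$, we have $\nu_{j+1}\le\nu_j/2$. Thus $n_j$ is nonincreasing, and
$$n_j\le1+2^{-j}\nu_0. \tag{3}$$

For a given design, $\bar G_j(p)$ denotes the mean of the first $n_j$ fresh observations at probe $p$. Write
$$\hat m_j=\max_i\bar G_j(w_i),\qquad \hat\Delta_j=\hat m_j-\min_i\bar G_j(y_i).$$

**Algorithm 1 (CALIPER for Fully Constrained DOvS)**

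*Step 0.* Form a list of the nonempty intersections of $\Theta$ with the residue classes modulo 4.

*Step 1.* If the list is empty, go to Step 5. Otherwise remove a set $W$ from it, and open a *node* for $W$ with an allowance of $T=MH(L+3\nu_0)$ observations.

*Step 2.* If $W$ is a single point, nominate that point and go to Step 1. If $\operatorname{conv}W$ is not thick, add the parts from Lemma 1 to the list and go to Step 1.

*Step 3.* Begin a *round* by constructing the design (2). Scanning $j$ downward, find the largest $j\ge0$ with $\hat\Delta_j\ge18\eta_j$. If this would exceed the node's allowance, abandon the node and go to Step 1. If there is no such $j$, nominate an outer probe that minimizes $\bar G_0$ and go to Step 1.

*Step 4.* Discard every cell $i$ with $\bar G_j(y_i)\ge\hat m_j-2\eta_j$. If no point remains, go to Step 1. Otherwise replace $W$ by the points of its residue class in the convex hull of the remaining points. If the dimension has fallen, add $W$ to the list and go to Step 1. If not, go to Step 2.

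*Step 5.* Take $n_0$ fresh observations at each nominee, and return a nominee $\hat x$ with the smallest sample mean. If there is no nominee, return any feasible solution.

**Remarks.** 1. The scan in Step 3 is finite. For all large $j$ we have $n_j=1$, so one observation per probe identifies an index above which the test fails. Further observations are drawn only as $j$ decreases.

2. The probes generally lie outside the residue class of the candidates. Candidates are discarded by comparison with these other feasible solutions, usually without being simulated themselves.

Our main result is the following.

**Theorem 1.** *There is an absolute constant $C$ such that, with $\kappa_d=(C\log^3 2d)^d\ge1$, Algorithm 1 always takes at most*
$$\kappa_d\Big(L+\frac{\sigma^2}{\epsilon^2}\log\frac1\delta\Big) \tag{4}$$
*observations. Under Assumptions 1 and 2, its output is $\epsilon$-optimal with probability at least $1-\delta$.*

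**Remarks.** 1. If the outputs lie in $[0,1]$ and $\epsilon\le1$, take $R=1$ and $\sigma=1/2$. Then (4) is $O(\kappa_d\epsilon^{-2}\log(1/\delta))$, uniformly over all bounded convex regions.

2. If $\epsilon$ is smaller than the difference between the two lowest distinct values of $g$, an $\epsilon$-optimal solution is an exact global minimizer.

For the proof, fix a minimizer $x^*$ of $h$ on $\Theta$ and let $h^*=h(x^*)$. Define the *level* of a round with gap $\Delta$ by
$$J=\max\big(\{0\}\cup\{j\ge0:\Delta\ge20\eta_j\}\big).$$
The level is determined before the round takes any observation.

Imagine that each round has an infinite supply of fresh observations at each probe. Call the round *accurate* if $|\bar G_j(p)-h(p)|\le\eta_j$ for every probe $p$ and every $j\ge J$. Because $|g-h|\le\eta_0/2$, the sub-Gaussian tail bound gives
$$\mathrm P\{\text{the round is not accurate}\mid\text{the past}\}\le\sum_{j\ge J}2M\delta_02^{-j}=4M\delta_02^{-J}. \tag{5}$$

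We need two more lemmas. The first concerns a single round.

**Lemma 3.** *Suppose that a round is accurate and is not interrupted by the allowance. Then it takes at most $Mn_J$ observations, and the following statements hold.*

(a) *If the round reaches Step 4, then $\Delta\ge16\eta_0$, every discarded point satisfies $h(x)\ge h^*+\Delta/2$, and the volume of the most promising area is multiplied by at most $1-16^{-k}$.*

(b) *If the round nominates $y$ and $x^*\in W$, then $h(y)\le h^*+22\eta_0$.*

**Proof.** For $j\ge J$ we have $|\hat m_j-m|\le\eta_j$ and $|\hat\Delta_j-\Delta|\le2\eta_j$. If $\Delta\ge20\eta_0$, the test in Step 3 therefore holds at $j=J$. Otherwise $J=0$. In both cases the scan never goes below $J$, which bounds the number of observations.

(a) Suppose that the scan stops at $j$. Then $\Delta\ge16\eta_j\ge16\eta_0$. A discarded cell has $h(y_i)\ge m-4\eta_j$. By Lemma 2(b), its points satisfy
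$$h(x)\ge m-8\eta_j\ge\ell+\Delta/2\ge h^*+\Delta/2,$$
where the last inequality holds because the probes are feasible. Conversely, if $h(y_i)\ge m$, then $\bar G_j(y_i)\ge m-\eta_j\ge\hat m_j-2\eta_j$, so cell $i$ is discarded. Lemma 2(c) now gives the volume bound.

(b) A nomination implies $\Delta<20\eta_0$, and hence $J=0$. Thus $h(y)\le\ell+2\eta_0$. Applying Lemma 2(b) to $x^*$ gives $\ell\le h^*+\Delta$, and the claim follows. □

In particular, an accurate round never discards $x^*$. The next lemma is the reason why the two terms of (4) add.

**Lemma 4.** *Consider a node whose initial candidate set contains $x^*$. Suppose that its round $n$ begins and that its rounds $1,\ldots,n-1$ were accurate. Let $\Delta_s$ and $J_s$ be the gap and level of round $s$. Then*
$$\Delta_s\ge16\eta_0\,2^{\lfloor(n-s)/H\rfloor}\qquad(1\le s<n). \tag{6}$$
*Moreover,*
$$\sum_{s=1}^n2^{-J_s}\le3H\qquad\text{and}\qquad n\le HL. \tag{7}$$

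**Proof.** Let $W_s$ and $K_s$ be the candidate set and area of round $s$. All the $K_s$ are thick, and they share the same $k$ and $\Gamma$. Every round before $n$ reaches Step 4. By Lemma 3(a), $x^*\in W_s$ for $s\le n$, and $\Delta_s\ge16\eta_0$ for $s<n$.

We first prove that
$$s+H\le n\quad\Longrightarrow\quad \Delta_{s'}<\Delta_s/2\ \text{ for some }s<s'<s+H. \tag{8}$$
Suppose not. In round $s$, Lemma 2(b) applied to $x^*$ gives $m\le h^*+2\Delta_s$. Take $P$ from Lemma 2(a) for that round, and set
$$P^*=\tfrac9{10}x^*+\tfrac1{10}P\subset K_s.$$
By convexity, $h\le h^*+\Delta_s/5$ on $P^*$. Rounds $s,\ldots,s+H-1$ all have gap at least $\Delta_s/2$, so they discard only points with $h\ge h^*+\Delta_s/4$. Hence $P^*\cap\Gamma\subset W_{s+H}$.

The set $P^*$ is a translate of $\rho K_s$ with $\rho=(1-\gamma)/40$, so its covering radius is at most $\gamma/\rho<1$. The lattice-point estimates of Lemma 5 in §5 yield
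$$(\rho-\gamma)^kv(K_s)\le|P^*\cap\Gamma|\le|W_{s+H}|\le(1+\gamma)^kv(K_{s+H}).$$
Since $(\rho-\gamma)/(1+\gamma)>e^{-5}$, it follows that $v(K_{s+H})>e^{-5k}v(K_s)$. On the other hand, Lemma 3(a) gives
$$v(K_{s+H})\le(1-16^{-k})^Hv(K_s)<e^{-5k}v(K_s).$$
This contradiction proves (8).

Inequality (6) now follows by backward induction on $s$. It holds when $n-s<H$. Otherwise (8) provides an index $s<s'<n$ with $\Delta_s>2\Delta_{s'}$ and $n-s'>n-s-H$, which is the induction step.

By (6), $J_s\ge\max\{0,\lfloor(n-s)/H\rfloor-1\}$ for $s<n$. This also holds trivially for $s=n$. Therefore
$$\sum_{s=1}^n2^{-J_s}\le H\big(1+1+\tfrac12+\tfrac14+\cdots\big)=3H.$$

It remains to bound $n$, and we may assume $n\ge2$. Assumption 2 gives $\Delta_1\le R+\epsilon$, so (6) implies $n\le H(2+\log_2(1+R/\epsilon))$. Also, Lemma 5 gives $v(K_1)\le(2N+1)^d(1-\gamma)^{-d}$ and $v(K_n)\ge(1+\gamma)^{-d}$. Thus $v(K_1)/v(K_n)\le(4N)^d$, and Lemma 3(a) implies
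$$n\le1+d\,16^d\log(4N)\le H(2+\log_2N).$$
Together these bounds give $n\le HL$. □

**Proof of Theorem 1.** We begin with the budget. A node of dimension $k$ and its descendants number at most $(k+1)A^k$. This is clear for $k=0$. For $k\ge1$, a node has at most $A^j$ children of dimension at most $k-j$, for some $j\ge1$. By induction, the total is then at most
$$1+A^j(k-j+1)A^{k-j}\le(k+1)A^k.$$

There are at most $4^d$ initial sets, and hence at most $Q$ nodes. Each node takes at most $T$ observations and produces at most one nominee. The algorithm therefore takes at most $Q(T+n_0)$ observations. Here $\nu_0=5000\sigma^2\epsilon^{-2}\log(1/\delta_0)$, and $\log(1/\delta_0)=O(d^2\log(1/\delta))$ because $\delta\le1/2$. This proves (4).

For correctness, follow the nodes whose initial candidate sets contain $x^*$. They form a chain with strictly decreasing dimensions, so at most $d$ of them run any rounds.

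Fix one such node. Let $\tau$ be its first inaccurate round, or its last round if all its rounds are accurate. The event $\{s\le\tau\}$ and the level $J_s$ are determined before round $s$ takes observations. Lemma 4 applies with $n=\tau$. By (5) and (7),
$$\mathrm P\{\text{the node has an inaccurate round}\}\le\mathrm E\sum_{s\le\tau}4M\delta_02^{-J_s}\le12MH\delta_0 .$$
Thus, with probability at least $1-12dMH\delta_0$, every round on the chain is accurate.

On this event no node of the chain is abandoned. Indeed, by Lemma 3, (3) and (7), completing all the rounds that such a node begins requires at most
$$M\sum_s\big(1+2^{-J_s}\nu_0\big)\le MH(L+3\nu_0)=T$$
observations. The point $x^*$ is never discarded, so the chain ends with a nomination. The nominee is either $x^*$ itself or, by Lemma 3(b), a point with $h\le h^*+22\eta_0$.

Finally, with probability at least $1-2Q\delta_0$, every sample mean in Step 5 is within $\eta_0$ of the corresponding value of $h$. When both events occur, $h(\hat x)\le h^*+24\eta_0$, and so
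$$g(\hat x)-\min_\Theta g\le24\eta_0+2\cdot\frac{\epsilon}{50}=\epsilon .$$
The total failure probability is at most $(12dMH+2Q)\delta_0=\delta$. □

## 4. CALIPER for Partially Constrained or Unconstrained DOvS

Now let $\Phi$ be closed and convex but possibly unbounded, and let $x_0\in\Theta$ be given. Hong and Nelson (2006, §6.3) found that oversized artificial bounds slow their search. The additive form of (4) limits this loss. A box whose log side length is comparable to the replication term changes the budget by only a constant factor, so the box can be enlarged very quickly.

**Assumption 3.** *The function $g$ is the restriction to $\Theta$ of a convex function on $\operatorname{conv}\Theta$, and it attains its minimum over $\Theta$ at some $x^*$.*

We take $\sigma>0$ in this section.

**Algorithm 2 (CALIPER for Partially Constrained or Unconstrained DOvS)**

*Step 0.* Set $i=1$ and report $x_0$.

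*Step 1.* Set
$$N_i=2^{2^i},\qquad \delta_i=\frac{\delta}{2i^2},\qquad \epsilon_i=\sigma\sqrt{2^{-i}\log(1/\delta_i)}.$$
Run Algorithm 1 on $\Phi\cap(x_0+[-N_i,N_i]^d)$, taking $x_0$ as the origin and using the parameters $\epsilon_i$, $\delta_i$ and $R=\infty$.

*Step 2.* Report the output of that run, increase $i$ by one, and go to Step 1.

Let $\hat x_n$ be the last solution reported within the first $n$ observations.

**Theorem 2.** *Suppose that Assumptions 1 and 3 hold with $\sigma>0$. With probability at least $1-\delta$,*
$$g(\hat x_n)-g(x^*)\le\sigma\sqrt{\frac{12\kappa_d}{n}\,\log\frac{2(\log_2n)^2}{\delta}} \tag{9}$$
*holds simultaneously for all $n\ge12\kappa_d\log_2(4+\|x^*-x_0\|_\infty)$. With probability 1, inequality (9) holds for all sufficiently large $n$.*

**Proof.** By Theorem 1, stage $i$ takes at most $\kappa_d(2+2^i+2^i)\le3\kappa_d2^i$ observations. Stages $1,\ldots,i$ therefore take at most $6\kappa_d2^i$. After $n$ observations, the last completed stage has index at least
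$$i_n=\big\lfloor\log_2\big(n/(6\kappa_d)\big)\big\rfloor .$$
For the stated values of $n$,
$$2^{i_n}>\frac{n}{12\kappa_d}\ge\log_2(4+\|x^*-x_0\|_\infty).$$
Hence the box of every stage $i\ge i_n$ contains $x^*$.

A stage whose box contains $x^*$ returns a point with $g\le g(x^*)+\epsilon_i$, except with probability at most $\delta_i$. The sequence $\epsilon_i$ is nonincreasing because $\delta\le1/2$, and $\epsilon_{i_n}$ is at most the right side of (9). Since $\sum_i\delta_i<\delta$, the first claim follows from the union bound. The second follows from the Borel–Cantelli lemma. □

**Remark.** The distance to the optimum affects the time at which (9) begins to hold, but it does not appear in (9). Suppose in addition that $g$ exceeds $g(x_0)$ by a fixed positive amount outside some bounded set, as in Assumption 4 of Hong and Nelson (2006). Then the nonoptimal values of $g$ are bounded away from $g(x^*)$. With probability 1, $\hat x_n$ is therefore a global minimizer for all large $n$.

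## 5. Partitioning and Probing the Most Promising Area

This section proves Lemmas 1 and 2. We use the following standard estimate, whose proof is in the appendix.

**Lemma 5.** *Let $D\subset\mathbb R^k$ be a convex body with covering radius $\mu$ relative to a full-rank lattice $\Lambda$. For every translate $\Gamma$ of $\Lambda$,*
$$(\max\{0,1-\mu\})^k\,\frac{\operatorname{vol}D}{\det\Lambda}\le|D\cap\Gamma|\le(1+\mu)^k\,\frac{\operatorname{vol}D}{\det\Lambda}.$$

We also use two published theorems.

*Subspace flatness* (Reis and Rothvoss 2023, improving Kannan and Lovász 1988). There is an absolute constant $C_0$ with the following property. For $D$, $\Lambda$ and $\mu$ as in Lemma 5, there is an orthogonal projection $\Pi$ of some rank $j\ge1$ such that $\Pi\Lambda$ is a lattice and
$$\frac{\operatorname{vol}_j(\Pi D)}{\det(\Pi\Lambda)}\le\Big(\frac{C_0\log^3(2k)}{\mu}\Big)^j. \tag{10}$$

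*Symmetrization* (Milman and Pajor 2000). If a convex body $D\subset\mathbb R^k$ has its centroid at the origin, then
$$\operatorname{vol}(D\cap(-D))\ge2^{-k}\operatorname{vol}D. \tag{11}$$

**Proof of Lemma 1.** The argument is that of Dadush (2012). Place the origin at a point of $\Gamma$, and apply (10) to $K$ within its span. Projection does not increase the covering radius. Since $\mu=\mu(K)>1/100$, Lemma 5 gives
$$|\Pi W|\le(1+\mu)^j\Big(\frac{C_0\log^3(2k)}{\mu}\Big)^j\le\big(101\,C_0\log^3(2d)\big)^j.$$
Partition $W$ according to the value of $\Pi x$. Each part is the intersection of $W$ with an affine subspace of dimension $k-j$. It is therefore a candidate set of dimension at most $k-j$. □

**Proof of Lemma 2.** The sets $x_i+(\gamma/2)B$ are disjoint and lie in $b+(1+\gamma/2)K_0$. By (11), their number is at most
$$\frac{(1+\gamma/2)^k}{(\gamma/2)^k\,2^{-k}}=402^k.$$
This bounds the number of probes.

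(a) Let $X=\operatorname{conv}\{x_i-b\}$. The cells cover $W$, so $K_0\subset X+\gamma B\subset X+\gamma K_0$. Comparing support functions gives $(1-\gamma)K_0\subset X$. Hence
$$P:=\frac{3u+b}{4}+\frac{1-\gamma}{4}K_0\subset\operatorname{conv}\{w_i\}\subset K.$$
By convexity, $h\le m$ on $P$.

(b) Let $x$ lie in cell $i$, and put $z=2y_i-x=u+(x_i-x)$. Then
$$4z-(3u+b)=(u-b)+4(x_i-x)\in5\gamma K_0\subset(1-\gamma)K_0,$$
so $z\in P$. Consequently $2h(y_i)\le h(x)+h(z)\le h(x)+m$.

(c) Choose an index $r$ with $h(w_r)=m$. The convex set $S=\{p\in K:h(p)<m\}$ does not contain $w_r$. There is therefore a nonzero linear functional $a$ on the span of $K_0$ such that $a(p-w_r)\le0$ for all $p\in S$. (If $S$ is empty, any nonzero functional will do.) Let $\alpha=\max_{K_0}a>0$. Note that $|a|\le\alpha$ on $B$.

Suppose that $x$ lies in cell $i$ and $a(x-b)>3\alpha/4$. Then
$$4a(y_i-w_r)=2a(x_i-b)-a(u-b)-a(x_r-b)>\big(2(\tfrac34-\gamma)-\gamma-1\big)\alpha>0.$$
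Thus $y_i\notin S$, which means $h(y_i)\ge m$. It follows that the cells with $h(y_i)<m$, and hence their convex hull, lie in $\{p:a(p-b)\le3\alpha/4\}$.

Let $q\in K_0$ satisfy $a(q)=\alpha$. The cap $\{p\in K:a(p-b)\ge3\alpha/4\}$ contains $b+\frac78q+\frac18B$. By (11), its volume is at least $16^{-k}\operatorname{vol}_k(K)$. □

## 6. A Lower Bound

Both terms of (4) are necessary, and each must carry a factor exponential in $d$. The proof combines known constructions. These are the change of measure used for selection problems (Mannor and Tsitsiklis 2004), nested convex functions on a line (Nemirovski and Yudin 1983), and independent subproblems placed over the vertices of a cube (Basu et al. 2023).

**Theorem 3.** *Let $N\ge4$, $R\ge128\epsilon$ and $\delta\le1/16$. Suppose that a possibly randomized algorithm always takes at most $n$ observations. Suppose also that it returns an $\epsilon$-optimal solution with probability at least $1-\delta$ for every instance of (1) that satisfies Assumption 1 and has a convex objective of range at most $R$. Then*
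$$n+1\ge\frac{2^d}{240}\Big(L+\frac{\sigma^2}{\epsilon^2}\log\frac1\delta\Big).$$

**Proof.** We bound the two terms separately.

*The noise term.* Assume $\sigma>0$, take $\Phi=[0,1]^d$, and let the noise be normal with variance $\sigma^2$. Every function on $\{0,1\}^d$ has a convex extension to the cube. Let $g_0$ equal $2\epsilon$ at the origin and $4\epsilon$ at the other vertices. Under $g_0$, some vertex $p\ne0$ receives at most $n/(2^d-1)$ observations in expectation. Define $g_p$ by lowering the value at $p$ to zero.

The only $\epsilon$-optimal solution is the origin under $g_0$, and it is $p$ under $g_p$. The Kullback–Leibler divergence between the two laws of the run is at most $D=8n\epsilon^2/((2^d-1)\sigma^2)$. By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $e^{-D}/2$ (Lattimore and Szepesvári 2020, Theorem 14.2 and Lemma 15.1). Thus $D\ge\log(1/(4\delta))\ge\frac12\log(1/\delta)$, and
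$$n\ge\frac{2^d\sigma^2}{32\epsilon^2}\log\frac1\delta. \tag{12}$$

*The size term.* Here observations are exact. Let
$$q=\big\lfloor\min\{\log_4N,\ \log_{32}(R/(4\epsilon))\}\big\rfloor .$$
Then $q\ge1$ and $L\le5q+10\le15q$.

Put $r_j=4^{q-j}$ and $t_0=0$. For $0\le j<q$, let $t_{j+1}=t_j\pm r_j/2$, with independent fair signs. These points are integers, and $|t_i-t_j|\le2r_j/3$ for $i>j$. On $[-4^q,4^q]$, define $f=\max_{0\le j\le q}\phi_j$, where
$$\phi_j(t)=2\epsilon\,8^{q-j}\big(|t-t_j|-\tfrac34r_j\big)\quad(j<q),\qquad \phi_q(t)=2\epsilon|t-t_q|.$$
The function $f$ is convex, and $0\le f\le4\epsilon\,32^q\le R$. It vanishes at $t_q$ and is at least $2\epsilon$ at every other integer.

If $|t-t_j|\ge r_j$ and $i>j$, then
$$\phi_i(t)\le\tfrac5{24}\cdot2\epsilon\,8^{q-j}|t-t_j|\le\phi_j(t).$$
An evaluation at $t$ can therefore be answered by revealing $t_0,t_1,\ldots$ in order, stopping at the first $j$ with $|t-t_j|\ge r_j$, or at $j=q$. Given $t_{j-1}$, the two possible values of $t_j$ are $4r_j$ apart. After each newly revealed sign, the process thus continues with conditional probability at most $1/2$. Each evaluation reveals at most two new signs in expectation. After an evaluation at $t_q$, all $q$ signs have been revealed.

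Now take $\Phi=[0,1]^{d-1}\times[-4^q,4^q]$. For each $a\in\{0,1\}^{d-1}$, draw an independent copy $f_a$ of $f$. Choose $a^*$ uniformly and independently. Set $F_{a^*}=f_{a^*}$, and set $F_a=\max\{f_a,2\epsilon\}$ for $a\ne a^*$. The objective $g(a,t)=F_a(t)$ has the extension
$$h(s,t)=\max_a\big\{F_a(t)-4\epsilon\,32^q\|s-a\|_1\big\}.$$
This is convex because $\|s-a\|_1$ is affine in $s$ on the cube. The only $\epsilon$-optimal solution is the zero of $f_{a^*}$ on line $a^*$.

Count the algorithm's output as one further evaluation. Compare its run with the run on the objective that equals $\max\{f_a,2\epsilon\}$ on *every* line. The two runs agree until the zero on line $a^*$ is evaluated, and the comparison run is independent of $a^*$. In the comparison run, the expected number of lines $a$ on which the zero of $f_a$ is evaluated is at most $2(n+1)/q$. The probability of success is therefore at most $2(n+1)/(q2^{d-1})$. Since it is at least $1/2$,
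$$n+1\ge\frac{2^dq}{8}\ge\frac{2^dL}{120}. \tag{13}$$

Averaging (12) and (13) completes the proof. □

**Remark.** For $d=1$, every nonoptimal solution of these hard instances has a neighbor that is better by at least $2\epsilon$. The one-dimensional bound therefore applies even to finding a point that no neighbor beats by more than $\epsilon$. It carries over to higher dimensions by fixing the other coordinates. For convex problems in fixed dimension, global optimality thus costs only a constant factor more than local optimality in the worst case.

## 7. Conclusions

For convex DOvS with independent sub-Gaussian noise, Theorems 1 and 3 determine how the worst-case simulation budget depends on the region size, the range, the noise, the tolerance and the risk. The search term is logarithmic, and the replication term does not depend on the number of solutions. Theorem 2 shows that bounds on the decision variables need not be known.

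We have not determined the dimension factor, which our results place between $c\,2^d$ and $(C\log^3 2d)^d$. The logarithm enters only through Lemma 1. Our constants are large, and we have not bounded the computation needed to construct the designs and partitions. CALIPER therefore establishes what is attainable, and it is not offered as a practical replacement for COMPASS. Dependent observations and unknown noise levels also lie outside our results.

## Appendix

**Proof of Lemma 5.** By translating $D$, we may assume $\Gamma=\Lambda$. Since $\Lambda=-\Lambda$, the definition of $\mu$ gives $\Lambda+\mu D=\mathbb R^k$. Hence $\mu D$ contains a measurable fundamental domain $F$ of $\Lambda$, whose volume is $\det\Lambda$.

The sets $z+F$ with $z\in D\cap\Lambda$ are disjoint and lie in $D+\mu D=(1+\mu)D$. This proves the upper bound.

For the lower bound, suppose $\mu<1$. The set $-F$ is also a fundamental domain. Any $p\in(1-\mu)D$ can therefore be written as $z-f$ with $z\in\Lambda$ and $f\in F$, and then $z=p+f\in D$. Thus $(1-\mu)D\subset(D\cap\Lambda)-F$. Comparing volumes completes the proof. □

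## References

Agarwal, A., D. P. Foster, D. Hsu, S. M. Kakade, A. Rakhlin. 2013. Stochastic convex optimization with bandit feedback. *SIAM J. Optim.* **23** 213–240.

Basu, A., H. Jiang, P. Kerger, M. Molinaro. 2023. Information complexity of mixed-integer convex optimization. *Proc. IPCO 2023*.

Belloni, A., T. Liang, H. Narayanan, A. Rakhlin. 2015. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. *Proc. COLT 2015*. arXiv:1501.07242.

Cheng, H., Y. Zheng, M. Molinaro, A. Basu. 2026. Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239.

Chirkov, A. Yu., D. V. Gribanov, D. S. Malyshev, P. M. Pardalos, S. I. Veselov, N. Yu. Zolotykh. 2019. On the complexity of quasiconvex integer minimization problem. *J. Global Optim.* **73** 761–788.

Dadush, D. 2012. Integer programming, lattice algorithms, and deterministic volume estimation. Ph.D. thesis, Georgia Institute of Technology, Atlanta, GA.

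Dadush, D., F. Eisenbrand, T. Rothvoss. 2023. From approximate to exact integer programming. *Proc. IPCO 2023*. arXiv:2211.03859.

Hong, L. J., B. L. Nelson. 2006. Discrete optimization via simulation using COMPASS. *Oper. Res.* **54** 115–129.

Hong, L. J., B. L. Nelson, J. Xu. 2010. Speeding up COMPASS for high-dimensional discrete optimization via simulation. *Oper. Res. Lett.* **38** 550–555.

Kannan, R., L. Lovász. 1988. Covering minima and lattice-point-free convex bodies. *Ann. of Math.* **128** 577–602.

Larson, J., S. Leyffer, P. Palkar, S. M. Wild. 2021. A method for convex black-box integer global optimization. *J. Global Optim.* **80** 439–477.

Lattimore, T., C. Szepesvári. 2020. *Bandit Algorithms*. Cambridge University Press, Cambridge, UK.

Lenstra, H. W., Jr. 1983. Integer programming with a fixed number of variables. *Math. Oper. Res.* **8** 538–548.

Mannor, S., J. N. Tsitsiklis. 2004. The sample complexity of exploration in the multi-armed bandit problem. *J. Machine Learning Res.* **5** 623–648.

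Milman, V. D., A. Pajor. 2000. Entropy and asymptotic geometry of non-symmetric convex bodies. *Adv. Math.* **152** 314–335.

Nemirovski, A. S., D. B. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York.

Reis, V., T. Rothvoss. 2023. The subspace flatness conjecture and faster integer programming. *Proc. FOCS 2023*. arXiv:2303.14605.

Veselov, S. I., D. V. Gribanov, N. Yu. Zolotykh, A. Yu. Chirkov. 2020. A polynomial algorithm for minimizing discrete convic functions in fixed dimension. *Discrete Appl. Math.* **283** 11–19.

Xu, J., B. L. Nelson, L. J. Hong. 2013. An adaptive hyperbox algorithm for high-dimensional discrete optimization via simulation problems. *INFORMS J. Comput.* **25** 133–146.

Zhang, H., Z. Zheng, J. Lavaei. 2020a. Gradient-based algorithms for convex discrete optimization via simulation. arXiv:2010.16250.

Zhang, H., Z. Zheng, J. Lavaei. 2020b. Stochastic localization methods for convex discrete optimization via simulation. arXiv:2012.02427.
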